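\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\Lex}{\textnormal{\textsc{Lex}}}
\newcommand{\Pivot}{\textnormal{\textsc{Pivot}}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{A Short Convergence Proof for Distributed Branch-And-Price via Its Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the Distributed Branch-and-Price algorithm of Testa and Notarstefano for the Generalized Assignment Problem. We give a short, self-contained proof that, over time-varying directed networks, all agents obtain the same optimal assignment after finitely many rounds. The proof needs no convergence theorem for distributed column generation. It looks at the first agent whose stopping rule fires, and shows that shortly before, all agents held that agent's basis for one full round. Optimality of the basis, agreement, and synchronization of the branching trees are all read off from this round.
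\end{abstract}

\section{Introduction}
The Generalized Assignment Problem (GAP) asks for a most profitable way to divide tasks among agents of limited capacity. A standard exact method is branch-and-price, in which the relaxations of a branch-and-bound search are solved by column generation~\cite{savelsbergh,barnhart}. Testa and Notarstefano~\cite{TN} designed a version for peer-to-peer networks. Their main theorem, \cite[Theorem~3.1]{TN}, states that it brings all agents to a common optimal solution in finite time. We give a simpler proof of this theorem.

\subsection{Related Work}
Notarstefano and Bullo~\cite{NB} solve abstract linear programs by letting agents exchange bases. A distributed simplex method for degenerate programs is given in~\cite{simplex}, and a version with local column generation in~\cite{twostage}. A peer-to-peer Dantzig--Wolfe scheme is studied in~\cite{AT}. As for integer variables, \cite{TRN} combines basis exchange with cutting planes. The analyses in~\cite{NB,TRN} show in turn that local values stabilize, that their limits agree, and that the limit is optimal.

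As for termination, \cite[Theorem~IV.6]{NB} lets an agent on a fixed graph stop once its value has been constant for about twice the diameter. A rule for time-varying graphs appears in~\cite{TRN}. Such rules rest on the time that information needs to cross the network and come back.

The proof in~\cite[Appendix~B]{TN}, the only earlier one that we know, has three parts. A first lemma shows that column generation converges to a common optimal basis at a fixed node of the tree, and refers to~\cite{twostage} for details. A second lemma justifies the stopping rule by the round-trip argument. An induction then tracks the times at which agents change node, and appeals to the correctness of the centralized search.

\subsection{Contributions}
We show that the first part is unnecessary. We apply the round-trip argument to pairs (label, basis) instead of costs, and at two consecutive times. This exhibits a round in which every agent prices the same basis and none improves it, which is a certificate of optimality. The same round shows that no agent is left behind at an earlier node. Convergence is then reduced to the observation that one agent's basis cannot increase forever in a finite ordered set. The limit basis never has to be identified, so ties in the pricing problems may be broken arbitrarily. The argument also covers the rounds in which agents work on different nodes, which the fixed-node lemmas of~\cite{TN} do not address.

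The ingredients are known. Monotonicity and the round trip come from~\cite{NB,TN}, the flooding bound is standard (see, e.g.,~\cite{KLO}), and so is the device of comparing states by a phase counter first. The lexicographic rule~\cite{DOW,JKM} and the branch-and-bound invariant~\cite{LD} are classical. Our contribution is the way they are combined, and we prove each of them in the form needed.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:alg} states the algorithm and the theorem. Appendix~\ref{app:lp} describes the local solver, and Appendix~\ref{app:proof} contains the proof.

\paragraph*{Notation}
The all-ones vector of $\real^r$ is $1_r$, and $e_k$ is the $k$-th unit vector. Round $t$ turns the variables at time $t$ into those at time $t+1$.

\section{Distributed Setup and Preliminaries}\label{sec:setup}
This section recalls the model of~\cite{TN} and the operations from which the algorithm is built.

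\subsection{Distributed Problem Setup}
There are $N$ agents and $M$ tasks. Agent $i$ privately holds a profit vector $c_i\in\real^M$ and a knapsack set $P_i=\{v\in\{0,1\}^M\mid D_iv\le g_i\}$. The GAP is
\begin{equation}\label{eq:gap}
\begin{split}
\max_{z_1,\dots,z_N}\;&\sum_{i=1}^N c_i^\top z_i\\
\text{subj. to}\;&\sum_{i=1}^N z_i=1_M,\quad z_i\in P_i,\ i=1,\dots,N,
\end{split}
\end{equation}
and $J^\star$ is its optimal value. In round $t$, agent $i$ hears from agent $j$ when $(j,i)$ belongs to a set $\mathcal E^t$ of directed edges. We write $\nbrs_i^t$ for the set made of these agents $j$ \emph{and of $i$ itself}.

\begin{assumption}[Graph Connectivity]\label{ass:graph}
For some integer $L\ge1$, the edges of any $L$ consecutive rounds form a strongly connected digraph on the $N$ agents.
\end{assumption}

\subsection{Centralized Branch-and-Price Method}

\subsubsection*{Master Problems}
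Let $r=M+N$. A \emph{column} $h$ has a vector $a_h\in\real^r$ and a profit $\gamma_h$. Each $v\in P_i$ gives a column of agent $i$, with vector $(v,e_i)$ and profit $c_i^\top v$. The big-M method adds a set $B^{\rm art}$ of $r$ \emph{artificial} columns, with vectors $e_1,\dots,e_r$ and profit $-\Omega$. A set $S$ of columns defines the program
\begin{equation*}
\LP(S):\quad \max_{\lambda\ge0}\;\sum_{h\in S}\gamma_h\lambda_h
\quad\text{subj. to}\quad\sum_{h\in S}a_h\lambda_h=1_r .
\end{equation*}
The penalty $\Omega$ is so large that a basic feasible solution with positive weight on an artificial column has profit below $J^\star$. An explicit bound is in Appendix~\ref{app:lp}.

A \emph{node} $\nu$ fixes some entries of $z=(z_1,\dots,z_N)$ to $0$ or $1$. The root fixes none. Let $P_i^\nu$ be the set of points of $P_i$ that respect $\nu$, and let $H^\nu$ consist of $B^{\rm art}$ and the columns given by $P_1^\nu,\dots,P_N^\nu$. The \emph{master problem} of $\nu$ is $\LP(H^\nu)$.

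\subsubsection*{Column Generation}
A \emph{basis} $B$ is a set of $r$ columns whose vectors form an invertible matrix $A_B$. Its solution is $\lambda_B=A_B^{-1}1_r$, and its dual vector is $y=A_B^{-\top}\gamma_B=(\pi,\mu)\in\real^M\times\real^N$. A column $h$ \emph{improves} $B$ if its reduced profit $\gamma_h-y^\top a_h$ is positive. Agent $i$ finds an improving column of its own in $H^\nu$, if there is one, by solving the \emph{pricing problem}
\begin{equation}\label{eq:pricing}
\max\,\{(c_i-\pi)^\top v\mid v\in P_i^\nu\}.
\end{equation}
As in~\cite{TN}, linear programs are handled by the lexicographic simplex method. We write $\Lex(S)$ for the optimal basis that it returns for $\LP(S)$, and $\Pivot(B,h)$ for the basis that it obtains by bringing $h$ into $B$.

\subsubsection*{Branching Tree}
The search keeps a collection $\tree$ of open nodes, called the tree, and an \emph{incumbent} solution with value $J$. To \emph{close} a node $\nu$ with a basis $B$, one first removes $\nu$ from $\tree$. If $\lambda_B$ gives positive weight to an artificial column, nothing more is done. Otherwise, let $z_i^{\LP}$ be the convex combination of points of $P_i^\nu$ with the weights given by $\lambda_B$, and let $J^{\LP}=\sum_ic_i^\top z_i^{\LP}$. Then:
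\begin{itemize}
\item if $J^{\LP}\ge J$ and $z^{\LP}$ is binary, it becomes the incumbent;
\item if $J^{\LP}\ge J$ and $z^{\LP}$ is not binary, a fractional entry is selected, and the two children of $\nu$ that fix it to $0$ and to $1$ are added to $\tree$;
\item if $J^{\LP}<J$, nothing more is done.
\end{itemize}

\section{Distributed Branch-and-Price Method}\label{sec:alg}
Agent $i$ stores a basis $B_i^t$, a tree $\tree_i$, a current node $\nu_i$, and an incumbent $z_{[i]}^t$ with value $J_i^t$. Its \emph{label} $\lab_i^t$ counts the nodes that it has closed. All agents use the same deterministic rules to select branching entries and open nodes. Algorithm~\ref{alg:bnp} lists the steps. Variables that are not assigned keep their values, and a halted agent sends nothing.

\begin{algorithm}[ht]
\caption{Distributed Branch-and-Price~\cite{TN}, agent $i$}\label{alg:bnp}
\begin{algorithmic}[0]
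\State \textbf{Initialization:} $B_i^0=B^{\rm art}$, $\lab_i^0=0$, $J_i^0=-\infty$,
\State \quad $\nu_i$ is the root, $\tree_i=\{\nu_i\}$
\State \textbf{Evolution:} in round $t=0,1,\dots$
\State \quad Collect $(\lab_j^t,B_j^t)$ for $j\in\nbrs_i^t$
\State \quad $S=B^{\rm art}\cup\bigcup_{j\in\nbrs_i^t}B_j^t$
\State \quad \textsc{Case 1:} no collected label exceeds $\lab_i^t$
\State \qquad $B_i^{t+1}=\Lex(S\cap H^{\nu_i})$
\State \qquad Solve~\eqref{eq:pricing} for this basis and $\nu_i$, obtaining a column $h$
\State \qquad If $h$ improves $B_i^{t+1}$, set $B_i^{t+1}=\Pivot(B_i^{t+1},h)$
\State \qquad \emph{Stopping rule:} if label and basis have stayed the same
\State \qquad\quad for $2NL+1$ rounds, go to \textsc{Case 2}
\State \quad \textsc{Case 2:} some collected label exceeds $\lab_i^t$
\State \qquad $\lab_i^{t+1}=\lab_i^t+1$
\State \qquad Close $\nu_i$ with $B_i^t$, and halt if $\tree_i$ is now empty
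\State \qquad Select a new node $\nu_i\in\tree_i$
\State \qquad $B_i^{t+1}=\Lex(S\cap H^{\nu_i})$
\end{algorithmic}
\end{algorithm}

The messages, the pricing step and the waiting time $2NL+1$ are those of~\cite{TN}. The pseudocode printed there leaves some points open, and any proof has to settle them. We do so as follows.

First, we follow the surrounding text of~\cite{TN} in using one convexity row per agent, in making artificial columns available to the local programs, and in pruning infeasible nodes. Second, a node is closed with the basis currently held, and the count of rounds starts anew at each node.

Third, the pseudocode does not say what happens to the columns when the node changes. They cannot all be kept, since a fractional optimum of the root would then never be cut off. We drop those that violate the current node, as the definition of the restricted master problem in~\cite[Section~II-B]{TN} requires. According to~\cite[Section~III]{TN}, an agent solves such a problem on the received columns in every round. In a round in which the node changes, we solve it for the new node. This is the last line of Algorithm~\ref{alg:bnp}, and Remark~\ref{rem:restart} discusses other choices.

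We can now state the main theorem of~\cite{TN}.

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:gap} is feasible and that Assumption~\ref{ass:graph} holds. For every execution of Algorithm~\ref{alg:bnp} there are a finite time $\overline T$ and an optimal solution $z^\star$ of~\eqref{eq:gap} such that $J_i^t=J^\star$ and $z_{[i]}^t=z^\star$ for all agents $i$ and all $t\ge\overline T$. Moreover, all agents have halted by time $\overline T$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It allows degenerate master problems, multiple optima and infeasible nodes.

\section{Conclusion}
We derived the convergence of Distributed Branch-and-Price from its stopping rule. The first time the rule fires at a node, it certifies that the whole network has already tested one basis and found it optimal. The knapsack form of the sets $P_i$ plays no role, so the proof applies to arbitrary $P_i\subseteq\{0,1\}^M$ with exact pricing.

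\appendices
\section{Linear Programs}\label{app:lp}
This appendix contains only textbook material on the centralized simplex method.

\emph{Weak duality.} Suppose that $B\subseteq S$, that $\lambda_B\ge0$, and that no column of $S$ improves $B$. Then $B$ is optimal for $\LP(S)$, because every feasible $\lambda$ satisfies $\sum_h\gamma_h\lambda_h\le y^\top1_r=\gamma_B^\top\lambda_B$.

\emph{The penalty.} With $C=\sum_i\|c_i\|_1$, any $\Omega>2\,r!\,C$ is large enough. Indeed, a positive entry of a basic solution is at least $1/r!$ by Cramer's rule, the agents' columns contribute at most $C$ to the profit of a feasible solution, and $J^\star\ge-C$.

\emph{The lexicographic rule}~\cite{DOW,JKM}. Give the columns distinct positive integers $n(h)$, the same for all agents. The rule is the simplex method applied to the perturbed data
\[
\tilde b=1_r+(\varepsilon,\varepsilon^2,\dots,\varepsilon^r),\qquad
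\tilde\gamma_h=\gamma_h-\varepsilon^{n(h)},
\]
for small $\varepsilon>0$. For each of the finitely many bases, the entries of $A_B^{-1}\tilde b$ and the perturbed reduced profits of the nonbasic columns are nonzero polynomials in $\varepsilon$. Hence, for small $\varepsilon$, none of them vanishes, and each keeps its unperturbed sign when the unperturbed value is nonzero. Call $B$ \emph{admissible} if $A_B^{-1}\tilde b>0$. This implies $\lambda_B\ge0$, and it holds for $B^{\rm art}$. The operations $\Lex$ and $\Pivot$ are the optimal basis and the simplex exchange of the perturbed program. Pricing and closing use the unperturbed data.

\begin{lemma}\label{lem:order}
The admissible bases have a total order $\preceq$ such that
\begin{itemize}
\item[a)] for $S\supseteq B^{\rm art}$, $\Lex(S)$ is the greatest admissible basis contained in $S$;
\item[b)] if $h$ improves an admissible basis $B$, then $\Pivot(B,h)$ is admissible and $\Pivot(B,h)\succ B$.
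\end{itemize}
\end{lemma}
\begin{IEEEproof}
Order the bases by perturbed profit, with ties broken in any fixed way. Bring into $B$ a column of positive perturbed reduced profit. The step length is positive because $A_B^{-1}\tilde b>0$. It is finite because all $a_h$ are nonzero and nonnegative, so that the feasible set is bounded. The result is an admissible basis of larger perturbed profit, which gives b). It follows also that, at the greatest admissible basis in $S$, all other columns of $S$ have negative perturbed reduced profit. That basis is thus the support of the unique perturbed optimum, which gives a).
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Preliminary Lemma for the Proof of Theorem~\ref{thm:main}}
Set $\Delta=(N-1)L$.

\begin{lemma}\label{lem:flood}
Under Assumption~\ref{ass:graph}, let $x_j^t$ be elements of a totally ordered set such that, for $s\le t<s+\Delta$,
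\begin{equation}\label{eq:mono}
x_k^{t+1}\succeq x_j^t\qquad\text{whenever } j\in\nbrs_k^t .
\end{equation}
Then $x_k^{s+\Delta}\succeq x_j^s$ for all agents $j$ and $k$.
\end{lemma}
\begin{IEEEproof}
The set $\{k\mid x_k^t\succeq x_j^s\}$ contains $j$ and never shrinks. Unless it contains all agents, some edge leaves it during the next $L$ rounds, and the head of that edge joins it. So it contains all agents after $(N-1)L$ rounds.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
An agent's basis is always admissible and made of columns of its current node. Hence Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:up}
B_k^{t+1}\succeq B_j^t
\end{equation}
whenever $j\in\nbrs_k^t$ and the node of $k$ at time $t+1$ is the node of $j$ at time $t$. Order the pairs $x_j^t=(\lab_j^t,B_j^t)$ by label first and by basis second.

We show by induction on $\ell$, until the tree is empty, that
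\begin{itemize}
\item[i)] all agents reach label $\ell$, and they do so with the same tree and incumbent;
\item[ii)] once some agent has reached label $\ell$, all labels are at least $\ell-1$.
\end{itemize}
This is clear for $\ell=0$. Assume it for all labels up to $\ell$, with nonempty trees. For these labels, equal labels mean equal nodes. Let $\nu$ be the node of label $\ell$.

\emph{Step 1: every agent closes $\nu$.}
While an agent keeps label $\ell$, its basis never decreases, by~\eqref{eq:up}. There are finitely many bases, so its stopping rule eventually fires, unless a larger label makes it close $\nu$ earlier.

\emph{Step 2: all agents share one basis for a full round.}
Let $\tau$ be the first round in which some agent, say $i$, closes $\nu$. Up to time $\tau$, no label exceeds $\ell$ and nobody has halted. So $i$ closes $\nu$ by the stopping rule. Since $2NL\ge2\Delta+1$, there is a basis $B$ with
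\[
x_i^t=(\ell,B)\qquad\text{for }\tau-2\Delta-1\le t\le\tau .
\]
By ii), all labels in this window are $\ell-1$ or $\ell$. Take $t<\tau$ in the window and $j\in\nbrs_k^t$. Then $\lab_k^{t+1}\ge\lab_j^t$, because an agent that hears a larger label raises its own by one. If equality holds, \eqref{eq:up} applies. Thus~\eqref{eq:mono} holds throughout the window. With $s=\tau-\Delta-1$, Lemma~\ref{lem:flood} yields
\[
(\ell,B)=x_i^{t-\Delta}\preceq x_j^t\preceq x_i^{t+\Delta}=(\ell,B)
\]
for every agent $j$ and for both $t=s$ and $t=s+1$.

\emph{Step 3: $B$ is optimal, and all agents close $\nu$ with it.}
In round $s$, every agent ran \textsc{Case~1} on $S=B^{\rm art}\cup B$ and ended with $B$. By Lemma~\ref{lem:order}, $\Lex(S)=B$ and nobody pivoted. The first fact shows that no artificial column improves $B$, since a pivot would give a greater basis in $S$. The second shows that no agent has an improving column in $H^\nu$. By weak duality, $B$ is optimal for $\LP(H^\nu)$.

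From time $s$ on, all labels are at least $\ell$, which gives ii) for $\ell+1$. It also means that an agent running \textsc{Case~1} with label $\ell$ hears only label $\ell$. By induction on time, it again finds $S=B^{\rm art}\cup B$ and keeps $B$. So all agents close $\nu$ with $B$, which gives i) for $\ell+1$ and completes the induction.

\emph{Step 4: the common search ends at an optimum.}
We have shown that all agents perform one and the same search, in which each node is closed with an optimal basis of its master problem. Fixed entries of $z^{\LP}$ are binary, so each branching fixes a new entry. The depth is therefore at most $NM$, and the tree becomes empty after finitely many labels. By i), all agents halt by some time $\overline T$ with the same incumbent.

Every incumbent is feasible for~\eqref{eq:gap}, because a binary convex combination of binary points is one of those points. Hence the incumbent value $J$ never exceeds $J^\star$, and it never decreases. Fix an optimal solution $z^\circ$ of~\eqref{eq:gap}. We claim that, as long as $J<J^\star$, the point $z^\circ$ respects some open node. This is true at the start. When such a node is closed, $z^\circ$ gives a feasible solution of its master problem, so the optimal basis has profit at least $J^\star$. It therefore gives no weight to artificial columns, and $J^{\LP}\ge J^\star>J$. Either $z^{\LP}$ is binary and $J$ becomes $J^\star$, or the node is branched and $z^\circ$ respects one of its children. This proves the claim. At the end no node is open, so $J=J^\star$, and the common incumbent is the required $z^\star$.\hfill$\blacksquare$

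\begin{remark}\label{rem:restart}
The last line of Algorithm~\ref{alg:bnp} ensures that a basis arriving with a new label is not lost, and Step~2 uses this. If an agent instead starts each node $\nu$ from an arbitrary admissible basis in $H^\nu$, such as $B^{\rm art}$, the same proof works with waiting time $3NL$. The window then reaches back to $\tau-3\Delta-1$. Lemma~\ref{lem:flood}, applied to the labels alone, shows that all labels equal $\ell$ from time $\tau-2\Delta-1$ to time $\tau$. So no agent changes node in the rounds used in Step~2.
\end{remark}

\end{document}
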